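\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\huge The Price of Local Verification in Compressed Sensing:\\
Limits of Node-Based Recovery over All Sensing Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how close node-based verification-based (NB-VB) recovery algorithms can come to the information-theoretic limit of noiseless compressed sensing when the sensing graph is unrestricted. The signal elements are non-zero independently with probability $\alpha\in(0,1)$ and the non-zero values are continuous, so the limit is the compression ratio $m/n=\alpha$. The $t$-local algorithm applies the usual verification rules to all linear combinations of at most $t$ check nodes. For $t=2$ it subsumes the SBB algorithm. We prove that, for every fixed $\alpha$, its smallest achievable compression ratio is $\alpha+(1+o(1))\,\alpha(1-\alpha)/t$ as $t\to\infty$. The same formula holds for every fixed $t\ge2$ as $\alpha\to1$, and the excess over $\alpha$ is positive for all $t$ and $\alpha$. The lower bounds hold for every sensing matrix, with no assumption on degrees, cycles or weights. For SBB itself, we show that the excess lies between $\alpha(1-\alpha)/2$ and $\alpha(1-\alpha)/(1+\alpha)$. For example, at $m/n=0.8$ the best success threshold of SBB over all graphs is between $2/3$ and $0.6938$.
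\end{abstract}

\section{Introduction}
Let $\bs{v}\in\mathbb{R}^n$ be a sparse signal and let $\bs{c}=\bs{G}\bs{v}\in\mathbb{R}^m$ be a vector of noiseless measurements. The \emph{sensing matrix} $\bs{G}$ defines a bipartite \emph{sensing graph}, with a variable node for each signal element and a check node for each measurement. Suppose that each element is non-zero independently with probability $\alpha$, the \emph{density factor}, and that the non-zero values are continuous. Recovery as $n\to\infty$ then requires a \emph{compression ratio} $m/n$ of at least $\alpha$, and every larger ratio suffices for an unconstrained decoder \cite{WV10}.

Verification-based (VB) algorithms determine the signal elements one after another, each time by examining one or two check nodes. They were introduced for channel coding by Luby and Mitzenmacher \cite{LM05} and for compressed sensing by Sarvotham, Baron and Baraniuk \cite{SBB06}. The two lines of work were connected in \cite{ZP12}. The strongest of the standard node-based (NB) versions is known as SBB or LM2. Its \emph{success threshold}, the largest density factor that it can handle, was analyzed on random graphs through differential equations in \cite{ZP11} and through density evolution in \cite{EHBL12}. Eftekhari, Banihashemi and Lambadaris \cite{EBL12} carried the latter analysis over to irregular graphs and searched for the graphs with the highest threshold. At $m/n=0.8$ and average variable degree $4$, they raised it from $0.4225$ to $0.5795$. Spatial coupling also improves the thresholds of VB algorithms \cite{KP10}.

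These works leave open how far graph design can go. When the support of the signal is known, peeling on suitable irregular graphs reaches the limit $m/n=\alpha$ \cite{LMSS01}. The corresponding question for verification goes back to \cite{LM05}; see \cite[Sec.~I]{ZP11}. The limit has been reached by changing the algorithm, for example by passing lists of unbounded size \cite{SW04,ZP11} or by approximate message passing \cite{KMSSZ12,DJM13}. The analyses of SBB cited above concern particular random ensembles. We know of no published result that excludes a graph, perhaps dense or rich in short cycles, on which SBB itself reaches the limit.

In this paper, we show that no such graph exists at any density factor, and that no rule which combines a bounded number of check nodes closes the gap. We also find the size of the gap. If a rule may combine $t$ check nodes, the smallest achievable compression ratio is
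\[
\alpha+(1+o(1))\frac{\alpha(1-\alpha)}{t},
\]
both for fixed $\alpha$ as $t\to\infty$ and for fixed $t\ge2$ as $\alpha\to1$ (Theorem~\ref{thm:main}). The formula has a short explanation. Each test that verifies zero elements uses up one redundant measurement and involves at most $t$ check nodes. Near the limit there are about $\alpha n$ check nodes, and we prove that asymptotically at least a fraction $1-\alpha$ of them must take part in such tests.

For SBB, we determine the gap within a factor of $2/(1+\alpha)$ at every $\alpha$ (Theorem~\ref{thm:sbb}). We do not determine its exact value. Our lower bounds come from two finite-length inequalities that hold for every matrix. Our upper bounds use irregular graphs with $O(n)$ edges, whose average degree grows as the bound is approached.

Several ingredients come from earlier work. The partition of supports into subcubes in Theorem~\ref{thm:count} is in the spirit of Crapo's partition by matroid activities \cite{C69}, and the averaging that follows it is of the kind used by Lubell \cite{L66}. Karp, Luby and Shokrollahi \cite{KLS05} verified each input symbol of a Raptor code from two uncorrupted output symbols. Our design for SBB can be viewed as a systematic, spatially coupled form of that idea. Coupled graphs whose components correct several errors were studied in \cite{JPN12}, and inequality \eqref{eq:area} below is an area argument of the type used to prove threshold saturation \cite{YJNP14}.

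\section{Ensembles of Sensing Graphs and Inputs}
\label{sec:ens}
We write $V$ and $C$ for the sets of variable and check nodes, with $|V|=n$ and $|C|=m$. Nodes $c\in C$ and $v\in V$ are neighbors if the weight $G_{cv}$ is non-zero. Throughout, $0<\alpha<1$ and
\[
\beta:=1-\alpha .
\]
The \emph{support} $K\subseteq V$ contains each variable node independently with probability $\alpha$. The signal is zero outside $K$, and its values on $K$ are independent with a probability density $g$.

A ratio $\delta$ is \emph{achievable} for an algorithm at density factor $\alpha$ if there is a sequence of sensing matrices, with $n\to\infty$ and $m/n\to\delta$, on which the algorithm recovers the whole signal with probability tending to one. The matrices may be random, provided that they are independent of the signal. Since zero rows can be added, every ratio above an achievable one is achievable.

The lower bounds place no restriction on $\bs{G}$. For the upper bounds, we use the following \emph{layered ensemble}. Its parameters are positive integers $N$ and $L$ and positive reals $R$ and $\kappa$. They stay fixed while an integer $h$ tends to infinity.
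\begin{itemize}
\item There are $L$ layers. Each contains $h$ \emph{groups} of $N$ variable nodes and $\lceil Rh/\beta\rceil$ \emph{main checks}.
\item Each main check has one further variable node of degree one, its \emph{private node}.
\item A main check in layer $b$ is joined to each group in layers $1,\dots,b$ independently with probability $\kappa/h$. It is then a neighbor of all $N$ nodes of that group.
\item There are $\lceil4\kappa n\rceil$ \emph{auxiliary checks}. Each variable node in a group independently chooses three distinct ones, uniformly at random, as neighbors.
\end{itemize}
If $N=1$, all edge weights are $1$. Otherwise, they are independent standard Gaussians. The expected number of edges is $O(n)$, and
\begin{equation}
\frac mn\to\frac{R}{\beta N+R}+4\kappa .
\label{eq:ratio}
\end{equation}

\section{VB Algorithms and Verification Rules}
An NB-VB algorithm maintains the set $U$ of unverified variable nodes, starting from $U=V$. The contribution of each verified node is subtracted from the measurements. SBB has three rules \cite{EBL12}.
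\begin{itemize}
\item Zero Check Node (ZCN): the unverified neighbors of a check node with value zero are verified as zero.
\item Degree One Check Node (D1CN): a check node with exactly one unverified neighbor determines that neighbor.
\item Equal Check Nodes (ECN): if several check nodes share a non-zero value, the unverified nodes adjacent to some but not all of them are verified as zero. If exactly one unverified node is adjacent to all of them, it is determined by the shared value.
\end{itemize}
The LM algorithm uses only the first two rules.

To treat these and stronger rules together, we call a vector $\bs{u}\in\mathbb{R}^C$ a \emph{virtual check}. It \emph{uses} the check nodes $c$ with $u_c\ne0$, and their number is its \emph{order}. Its value is the corresponding combination of the current check values, and its neighborhood is
\[
\Nb(\bs{u})=\{v\in V:(\bs{u}^{T}\bs{G})_v\ne0\}.
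\]
Applying ZCN and D1CN to virtual checks gives two kinds of steps.
\begin{itemize}
\item \emph{Test:} if $\Nb(\bs{u})\cap U$ is non-empty and disjoint from $K$, all its nodes are verified as zero.
\item \emph{Solve:} if $\Nb(\bs{u})\cap U=\{v\}$, then $v$ is verified.
\end{itemize}
The \emph{$(t,\sigma)$-local algorithm} applies tests of order at most $t$ and solves of order at most $\sigma$ until no step is applicable. The \emph{$t$-local algorithm} is the case $\sigma=t$. On any $t$ rows of $\bs{G}$, its tests verify every node whose column lies outside the span of the columns in $K\cap U$. Its solves then verify every node whose value is determined by those $t$ equations.

Only the set of check nodes used and the set $\Nb(\bs{u})$ matter, so we fix one representative $\bs{u}$ for each of the finitely many possible pairs of sets. Because $g$ is a density, almost surely a representative has value zero exactly when it has no neighbor in $K\cap U$. The algorithm can therefore be run without knowledge of $K$, and false verification has probability zero.

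LM is the $(1,1)$-local algorithm. Every node verified by SBB is verified by the $(2,1)$-local algorithm. Indeed, the first part of ECN follows from tests on differences of two check nodes, and after it the second part is an instance of D1CN. This remains true if the check values are divided by edge weights before they are compared.

\begin{lemma}
\label{lem:basic}
Fix $\bs{G}$, $K$, and any families of allowed tests and solves.
\begin{enumerate}
\item A run that stops only when no step is applicable verifies every node that some run verifies.
\item The virtual checks applied in a run are linearly independent. Hence a run has at most $m$ steps, and a run that verifies $k$ nodes of $K$ has at most $m-k$ tests.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the final unverified set of the first run in part 1. Suppose that another run verifies a node of $U$, and consider the first step at which it does so. Just before that step, its unverified set contains $U$. The same step is therefore applicable to $U$, a contradiction.

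For part 2, let $\bs{u}_i$ be applied at step $i$ and let $v_i$ be a node that it verifies. Then $v_i\in\Nb(\bs{u}_i)$ and $v_j\notin\Nb(\bs{u}_i)$ for $j>i$, which gives independence. Each verified node of $K$ requires its own solve.
\end{proof}

\section{Asymptotic Analysis Framework}
\label{sec:analysis}
Let $\delta_t(\alpha)$ and $\delta_{\rm SBB}(\alpha)$ denote the infima of the achievable ratios for the $t$-local algorithm and for SBB, respectively. Theorems~\ref{thm:main} and~\ref{thm:sbb} are our main results.

\begin{theorem}
\label{thm:main}
For every fixed $\alpha\in(0,1)$, as $t\to\infty$,
\begin{equation}
\delta_t(\alpha)=\alpha+\frac{\alpha(1-\alpha)}{t}
\Bigl(1+O\bigl(\sqrt{(\ln t)/t}\,\bigr)\Bigr),
\label{eq:main}
\end{equation}
where the implied constant depends on $\alpha$. This remains true if solves of any order are allowed. Moreover, for all $t\ge2$ and $\alpha\in(0,1)$,
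\begin{equation}
\frac{\alpha(1-\alpha)}{t+(t-1)(1-\alpha)}
\le\delta_t(\alpha)-\alpha\le\frac{1-\alpha}{t}.
\label{eq:allt}
\end{equation}
\end{theorem}

Both sides of \eqref{eq:allt} are asymptotic to $\alpha(1-\alpha)/t$ as $\alpha\to1$.

\begin{theorem}
\label{thm:sbb}
For every $\alpha\in(0,1)$,
\[
\frac{\alpha(1-\alpha)}{2}\le\delta_{\rm SBB}(\alpha)-\alpha
\le\frac{\alpha(1-\alpha)}{1+\alpha}.
\]
The upper bound holds with all edge weights equal to $1$.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:design}. The lower bounds follow from the next two theorems. The first compares runs on two supports that differ in one node.

\begin{theorem}
\label{thm:flip}
Let $\bs{G}$ be any $m\times n$ matrix and let $1\le\sigma\le t$. The expected number $\bar k$ of nodes of $K$ verified by the $(t,\sigma)$-local algorithm satisfies
\[
m\ge\Bigl(1+\frac{\beta}{t+(\sigma-1)\beta}\Bigr)\bar k .
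\]
\end{theorem}

\begin{proof}
Fix a linear order on the representatives. The \emph{canonical run} always applies the first applicable test or, if there is none, the first applicable solve. By Lemma~\ref{lem:basic}, it suffices to study this run. Since $\sigma\le t$, a solve of a node outside $K$ would also be an applicable test. Thus every solve of the canonical run verifies a node of $K$. Let $k=k(K)$ be the number of solves, and let $J(K)$ be the set of check nodes used by the tests. By Lemma~\ref{lem:basic},
\begin{equation}
|J(K)|\le t\,(m-k).
\label{eq:J}
\end{equation}

For $X\subseteq V$, let $W(X)$ be the span of the virtual checks of order at most $t$ that have no neighbor in $X$. No vector of $W(X)$ has a neighbor in $X$, and $W(X)$ grows as $X$ shrinks. We say that a subspace \emph{covers} a check node if one of its vectors uses that node.

During the run, the space $W(K\cap U)$ changes only at solves. Suppose that $\bs{u}$ solves $v$, and let $X$ be the set $K\cap U$ just before this step. Then $\bs{u}$ lies in $W(X\setminus\{v\})$ but not in $W(X)$, so
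\[
\dim W(X\setminus\{v\})=\dim W(X)+1+e_v
\]
for some integer $e_v\ge0$. Call the pair $(v,c)$ \emph{critical} for $K$ if $e_v=0$ and $c$ is covered by $W(X\setminus\{v\})$ but not by $W(X)$. Let $p(K)$ be the number of critical pairs.

\emph{A lower bound on $p(K)$.} Put $e=\dim W(K)+\sum_v e_v$. The final space has dimension $k+e$, so $e\le m-k$. The initial space $W(K)$ has a basis of vectors of order at most $t$, and hence covers at most $t\dim W(K)$ check nodes. If $e_v\ge1$, then $W(X\setminus\{v\})$ is spanned by $W(X)$, $\bs{u}$, and $e_v$ further vectors of order at most $t$. Such a solve covers at most $\sigma+te_v\le(t+\sigma)e_v$ new check nodes. The solves with $e_v=0$ cover $p(K)$ new check nodes in total. A subspace covers at least as many check nodes as its dimension, so $k+e\le p(K)+(t+\sigma)e$. Therefore
\begin{equation}
k\le p(K)+(t+\sigma-1)(m-k).
\label{eq:plow}
\end{equation}

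\emph{An upper bound on $\E\,p(K)$.} Let $(v,c)$ be critical for $K$, with $\bs{u}$ and $X$ as above, and put $K'=K\setminus\{v\}$. Consider any state $U$ of the canonical run on $K$ in which $v$ is still unverified. Then $X\subseteq K\cap U$. The tests applicable to $U$ under the support $K'$ are of two types.
\begin{itemize}
\item Tests that are also applicable under $K$. These lie in $W(K\cap U)\subseteq W(X)$, so they do not use $c$.
\item Tests $\bs{u}'$ with $\Nb(\bs{u}')\cap K\cap U=\{v\}$. These lie in $W(X\setminus\{v\})$ but not in $W(X)$. Since $e_v=0$, the former space is spanned by $W(X)$ and $\bs{u}'$. Hence $\bs{u}'$ uses $c$.
\end{itemize}
The applicable solves depend only on $U$. We draw two conclusions.

First, the canonical run on $K'$ follows the run on $K$ until it applies a test of the second type. This happens at the latest in the state where the run on $K$ solves $v$, because $\bs{u}$ is then such a test and there is none of the first type. Thus $c\in J(K')$.

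Second, modify the canonical run on $K'$ by forbidding the tests that use $c$, while still allowing all solves. This removes exactly the tests of the second type. The modified run therefore coincides with the run on $K$ up to and including the solve of $v$. So $v$ is the first node outside $K'$ that the modified run solves. In particular, $K'$ and $c$ determine $v$.

The map $(K,v,c)\mapsto(K',c)$ is thus injective, and its images satisfy $c\in J(K')$. The probability of the support $K$ is $\alpha/\beta$ times that of $K'$. With \eqref{eq:J}, this gives
\[
\E\,p(K)\le\frac\alpha\beta\,\E|J(K)|\le\frac{\alpha t}{\beta}(m-\bar k).
\]
Taking expectations in \eqref{eq:plow}, we obtain $\bar k\le(t/\beta+\sigma-1)(m-\bar k)$, which is the claim.
\end{proof}

For $\sigma=t$ and large $t$, Theorem~\ref{thm:flip} loses a factor of about $1+\beta$. The next theorem removes this loss and allows solves of any order, that is, full Gaussian elimination between tests.

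\begin{theorem}
\label{thm:count}
Let $\bs{G}$ be any $m\times n$ matrix, and let $0\le w\le r$ be integers with $r+tw<m$. Let $\mathcal{E}$ be the event that $|K|\ge m-w$ and the $(t,m)$-local algorithm verifies all nodes. Then
\[
\Pr[\mathcal{E}]\le\binom rw\alpha^{r-w}
\Bigl(1-\frac{tw}{m-r}\Bigr)^{-r}.
\]
\end{theorem}

\begin{proof}
Fix a set $D$ of $r$ check nodes. Let $\mathcal{E}_D$ be the event that $|K|\ge m-w$ and that all nodes can be verified by arbitrary solves together with tests, of any order, that use no node of $D$. We first show that
\begin{equation}
\Pr[\mathcal{E}_D]\le\binom rw\alpha^{r-w}.
\label{eq:ED}
\end{equation}

Let $\bs{a}_v\in\mathbb{R}^{m-r}$ be the column of $v$ with the rows in $D$ deleted. Consider the run that alternates between two phases.
\begin{enumerate}
\item Verify every $v\in U$ for which $\bs{a}_v$ lies outside $\spn\{\bs{a}_y:y\in K\cap U\}$. These are exactly the nodes that tests avoiding $D$ can verify.
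\item Solve the first solvable node, in a fixed order on $V$. If there is none, stop.
\end{enumerate}
Call $K$ \emph{good} if this run verifies all nodes. By Lemma~\ref{lem:basic}, every support in $\mathcal{E}_D$ is good.

For a good $K$, let $v_1,\dots,v_f$ be the solved nodes, in order. They include all of $K$, and $f\le m$. Put
\[
F_i=\spn\{\bs{a}_{v_j}:j\ge i,\ v_j\in K\},\qquad 1\le i\le f+1 .
\]
This is the span used in the $i$th execution of phase 1. Call $v_i$ \emph{bound} if $F_i\ne F_{i+1}$, and \emph{free} otherwise. The bound nodes belong to $K$, there are at most $m-r$ of them, and those with index at least $i$ span $F_i$. A free node $v_i$ survived the $i$th execution of phase 1, so $\bs{a}_{v_i}\in F_i=F_{i+1}$ whether or not $v_i\in K$.

Let $\tilde K$ consist of all the bound nodes and an arbitrary subset of the free nodes. By the previous paragraph, the columns of $\tilde K\cap\{v_i,\dots,v_f\}$ span $F_i$ for every $i$. By induction on $i$, the run on $\tilde K$ is identical to the run on $K$. Thus $\tilde K$ is good and has the same bound and free nodes. The good supports are therefore partitioned into subcubes. Conditioned on any one subcube, its free nodes belong to the support independently with probability $\alpha$.

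If $K$ is good and $|K|\ge m-w$, then at most $f-|K|\le w$ free nodes lie outside $K$, and at least $|K|-(m-r)\ge r-w$ lie in $K$. Take the first $r$ free nodes, or all of them if there are fewer than $r$. In either case, at least $r-w$ of these lie in $K$. On each subcube, a union bound shows that this has conditional probability at most $\binom rw\alpha^{r-w}$. This proves \eqref{eq:ED}.

Now let $K$ be a support in $\mathcal{E}$, and fix a successful run of the $(t,m)$-local algorithm. By Lemma~\ref{lem:basic}, it has at most $w$ tests, which use at most $tw$ check nodes. A uniformly random $r$-set $D$ avoids these nodes with probability at least $(1-tw/(m-r))^r$, and in that case $K$ lies in $\mathcal{E}_D$. Averaging \eqref{eq:ED} over $D$ completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:sbb}]
Theorems~\ref{thm:flip} and~\ref{thm:count} extend to random matrices by averaging. If recovery succeeds with probability tending to one, then $\bar k/n\to\alpha$. Theorem~\ref{thm:flip} with $\sigma=t$ gives the lower bound in \eqref{eq:allt}. With $(t,\sigma)=(2,1)$, it gives the lower bound in Theorem~\ref{thm:sbb}.

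For \eqref{eq:main}, put
\[
\epsilon=\sqrt{\frac{\ln t}{t}},\qquad A=1+\frac{2\alpha}{\beta},\qquad
\gamma=\frac{\alpha\beta}{t}(1-A\epsilon).
\]
Take $t\ge2$ so large that $\epsilon\le\alpha/e$ and $A\epsilon<1$. Suppose that $m/n\to\delta<\alpha+\gamma$. After adding zero rows, we may assume that $\delta>\alpha$. Set $w=\lfloor\gamma n\rfloor$ and $r=\lfloor\alpha\epsilon n\rfloor$. Then $|K|\ge m-w$ with probability tending to one. For large $n$,
\[
\frac{tw}{m-r}\le\beta\,\frac{1-A\epsilon}{1-\epsilon}
\le\beta\bigl(1-(A-1)\epsilon\bigr)=\beta-2\alpha\epsilon ,
\]
so $1-tw/(m-r)\ge\alpha(1+2\epsilon)$. Also, $w/r\le1/(t\epsilon)<1$. The function $x\ln(e/(\alpha x))$ is increasing on $(0,1]$, and $\binom rw\le(er/w)^w$. Hence
\[
\frac1r\ln\Bigl[\binom rw\alpha^{-w}\Bigr]
\le\frac{\ln(et\epsilon/\alpha)}{t\epsilon}
\le\frac{\ln t}{t\epsilon}=\epsilon .
\]
Theorem~\ref{thm:count} now gives $\Pr[\mathcal{E}]\le(e^{\epsilon}/(1+2\epsilon))^r\to0$. The success probability therefore tends to zero for every $\delta<\alpha+\gamma$, even with solves of any order.
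\end{proof}

The proofs of Theorems~\ref{thm:flip} and~\ref{thm:count} are valid over any field. Let $\bs{G}$ be a parity-check matrix of full row rank, and let $K$ be the error set of a $q$-ary symmetric channel with error probability $\alpha$. If the LM2 decoder of \cite{LM05} succeeds with probability tending to one, without accidental cancellations among the error values, then the asymptotic code rate is at most $(1-\alpha)(1-\alpha/2)$. The capacity for large $q$ is $1-\alpha$, so no sequence of such matrices achieves it under this decoder.

\section{Design of Irregular Graphs}
\label{sec:design}
The lower bounds allow about a fraction $\alpha$ of the check nodes to stay out of all tests. The private nodes of the layered ensemble realize this fraction. A main check whose private node is zero helps to recover the groups. Any other main check is used at the end to recover its private node.

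Call a main check \emph{open} if its private node is zero, and a group \emph{occupied} if it meets $K$. An open check joined to a group is \emph{clean} for that group if all the other occupied groups joined to it are fully verified.

\begin{lemma}
\label{lem:local}
Almost surely, the following holds in the layered ensemble when the $t$-local algorithm stops. Every group that has $s<t$ nodes in $K$ and at least $s+1$ clean checks is fully verified. If $N=1$, the same holds for SBB, provided that $s+1$ of the clean checks pairwise share no other neighbor.
\end{lemma}

\begin{proof}
Suppose that the group has $j\le s$ unverified nodes in $K$. If $j=0$, a clean check has value zero. Since ZCN is not applicable, the group is fully verified.

If $j\ge1$, take $j+1$ clean checks. Almost surely, the $(j+1)\times j$ matrix of weights between these checks and the $j$ nodes has all its $j\times j$ minors non-zero. Its left kernel is then spanned by a vector $\bs{u}$ with no zero entry. Almost surely, $\Nb(\bs{u})$ contains every other neighbor of the $j+1$ checks. For $N>1$ this is because the weights of those neighbors are continuous and independent of $\bs{u}$. These statements hold simultaneously for the finitely many choices of nodes and checks. For $N=1$, where the weights are $1$, we claim and use the lemma only under the stated proviso, and the statements are then immediate.

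The virtual check $\bs{u}$ has order $j+1\le t$ and no neighbor in $K\cap U$. As no test is applicable, all the other neighbors are verified. The $j$ nodes can then be solved from $j$ of the checks, a contradiction.

For SBB with $N=j=1$, two clean checks have the same non-zero value and a unique common neighbor. ECN is applicable, again a contradiction.
\end{proof}

\begin{theorem}
\label{thm:design}
Let $t\ge2$, $N\ge1$ and $0<\kappa\le1/6$. Let $\pi_s=\binom Ns\alpha^s\beta^{N-s}$ and $\theta=\sum_{s\ge t}\pi_s$. Given $R_0\ge\alpha N+1-\pi_0$, put
\[
R=\frac{R_0}{1-3\kappa},\qquad L=\bigl\lceil\kappa^{-3}(1+1/R)\bigr\rceil .
\]
If $\theta L\le1$, then the $t$-local algorithm recovers the signal on the layered ensemble with probability tending to one as $h\to\infty$. If $N=1$, so does SBB. The limiting compression ratio is at most
\[
\frac{R_0}{\beta N+R_0}+10\kappa .
\]
\end{theorem}

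\begin{proof}
The bound on the ratio follows from \eqref{eq:ratio} and $(1-3\kappa)^{-1}\le1+6\kappa$.

\emph{Density evolution.} Consider the bipartite graph of groups and main checks. As $h\to\infty$, the neighborhood of a group to any fixed depth converges in distribution to a branching process. In this process, a group in layer $a$ has a Poisson number of child checks, with mean $\kappa R/\beta$, in each layer $b\ge a$. Each check is open with probability $\beta$. A check in layer $b$ has a Poisson number of child groups, with mean $\kappa$, in each layer $a\le b$.

We define \emph{settled} groups recursively. No group is settled at level $0$. A group with $s$ nodes in $K$ is settled at level $\ell+1$ if $s<t$ and it has at least $s+1$ open child checks whose occupied child groups are all settled at level $\ell$. Suppose that the neighborhood of a group to depth $2\ell$ is a tree whose root is settled at level $\ell$. Distinct child checks in a tree share no other neighbor, so Lemma~\ref{lem:local} applies in all cases. By induction, the group is fully verified when the algorithm stops.

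Let $x_a^{(\ell)}$ be the probability, in the branching process, that a group in layer $a$ is occupied and not settled at level $\ell$. By Poisson thinning, $x_a^{(0)}=1-\pi_0$ and $x_a^{(\ell+1)}=\Phi(\Lambda_a^{(\ell)})$, where
\begin{gather*}
\mu_b^{(\ell)}=\kappa\sum_{a\le b}x_a^{(\ell)},\qquad
\Lambda_a^{(\ell)}=\kappa R\sum_{b\ge a}e^{-\mu_b^{(\ell)}},\\
\Phi(\Lambda)=\theta+\sum_{s=1}^{t-1}\pi_s\Pr[\mathrm{Poisson}(\Lambda)\le s].
\end{gather*}
The function $\Phi$ is non-increasing and $\Phi(0)=1-\pi_0$. Hence the $x_a^{(\ell)}$ decrease to a fixed point. We denote the limits by $x_a$, $\mu_a$ and $\Lambda_a$, and set $\mu_0=\Lambda_{L+1}=0$.

\emph{The fixed point.} Since $\int_0^\infty\Pr[\mathrm{Poisson}(\Lambda)\le s]\,d\Lambda=s+1$ and $\Lambda_1\le\kappa RL$,
\[
\int_0^{\Lambda_1}\Phi\le R_0+\theta\kappa RL\le R(1-2\kappa).
\]
On the other hand, $\Lambda_a-\Lambda_{a+1}=\kappa Re^{-\mu_a}$ and $\mu_a-\mu_{a-1}=\kappa\Phi(\Lambda_a)\le\kappa$. Thus
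\begin{align}
\int_0^{\Lambda_1}\Phi
&\ge\sum_{a=1}^L\Phi(\Lambda_a)(\Lambda_a-\Lambda_{a+1})\notag\\
&=R\sum_{a=1}^L(\mu_a-\mu_{a-1})e^{-\mu_a}\notag\\
&\ge Re^{-\kappa}(1-e^{-\mu_L})\ge R(1-\kappa-e^{-\mu_L}).
\label{eq:area}
\end{align}
Comparing the two bounds gives $e^{-\mu_L}\ge\kappa$. It follows that
\[
\sum_ax_a\le\frac{\ln(1/\kappa)}{\kappa}\le\frac1{\kappa^2},
\qquad \Lambda_a\ge\kappa^2R\,(L-a+1).
\]
As $\ell\to\infty$, the probability that a group in a uniformly random layer is not settled therefore tends to
\[
\frac1L\sum_a\bigl(x_a+\pi_0e^{-\Lambda_a}\bigr)
\le\frac{1+1/R}{\kappa^2L}\le\kappa .
\]

\emph{Exact recovery.} Fix $\ell$ for which this probability is below $3\kappa/2$. Let $B$ be the union of the groups whose neighborhood to depth $2\ell$ is not a tree with a root settled at level $\ell$. The neighborhoods of two independently chosen groups converge to independent branching processes. By Chebyshev's inequality, $|B|\le2\kappa n$ with probability tending to one.

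The set $B$ is independent of the auxiliary edges. View each node of $B$ as a random hyperedge of size three on the $\lceil4\kappa n\rceil$ auxiliary checks. A random $3$-uniform hypergraph with $M$ vertices and at most $M/2$ edges has an empty $2$-core with probability tending to one as $M\to\infty$, since the threshold is about $0.818M$ edges \cite{M05}. On this event, every non-empty subset of $B$ has an auxiliary check with exactly one neighbor in it.

When the algorithm stops, the unverified nodes in groups form a subset of $B$ to which D1CN does not apply. This subset is therefore empty. Each main check then has at most one unverified neighbor, its private node, so the private nodes are verified as well.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:sbb}]
For SBB, take $t=2$, $N=1$ and $R_0=2\alpha$, so that $\theta=0$. Letting $\kappa\to0$ in Theorem~\ref{thm:design} gives
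\[
\delta_{\rm SBB}(\alpha)\le\frac{2\alpha}{1+\alpha}
=\alpha+\frac{\alpha\beta}{1+\alpha}.
\]

For general $t$, take $R_0=\alpha N+1$, for which
\[
\frac{R_0}{\beta N+R_0}=\alpha+\frac{\beta}{N+1}.
\]
The choice $N=t-1$ has $\theta=0$. Letting $\kappa\to0$ gives the upper bound in \eqref{eq:allt}.

Finally, for large $t$, take $\kappa=t^{-2}$ and
\[
N=\Bigl\lfloor\frac{t-4\sqrt{t\ln t}}{\alpha}\Bigr\rfloor .
\]
The Chernoff bound gives $\theta\le\exp(-(t-\alpha N)^2/(2t))\le t^{-8}$. Since $R\ge1$, we have $L\le2t^6$, so $\theta L\le1$. Hence
\[
\delta_t(\alpha)\le\alpha+\frac{\alpha\beta}{t-4\sqrt{t\ln t}}+\frac{10}{t^2},
\]
which completes the proof of \eqref{eq:main}.
\end{proof}

\section{Numerical Results}
Let $\alpha^*(\delta)$ be the supremum of the density factors at which the ratio $\delta\in(0,1)$ is achievable for SBB. This is the best success threshold over all sensing graphs. Theorem~\ref{thm:sbb} gives
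\[
\frac{\delta}{2-\delta}\le\alpha^*(\delta)\le\frac{3-\sqrt{9-8\delta}}{2}.
\]
Table~\ref{tab:sbb} evaluates these bounds, rounded outward, at the compression ratios studied in \cite{EBL12}. The graphs of \cite{EBL12} have average variable degree $4$ or $5$, while ours have no such constraint, so the comparison is not at equal complexity.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Bounds on the Best Success Threshold of SBB}
\label{tab:sbb}
\begin{tabular}{|c|c|c|c|}
\hline
$m/n$ & Best in \cite{EBL12} & Lower bound & Upper bound\\
\hline\hline
$4/5$ & $0.5795$ & $0.6666$ & $0.6938$\\ \hline
$2/3$ & $0.4137$ & $0.5000$ & $0.5426$\\ \hline
$4/7$ & $0.3369$ & $0.4000$ & $0.4478$\\ \hline
$5/9$ & $0.3431$ & $0.3846$ & $0.4329$\\ \hline
$1/2$ & $0.3017$ & $0.3333$ & $0.3820$\\ \hline
\end{tabular}
\end{table}

In each row, the information-theoretic threshold is $m/n$ itself. At $m/n=0.8$, unweighted layered graphs can raise the threshold of \cite{EBL12} by about $15\%$. No choice of degrees, cycles or weights can raise it by more than a further $4.1\%$.

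\end{document}
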